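# A Kōmura theorem for Bregman nonexpansive semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kōmura proved that a continuous nonexpansive semigroup on a closed convex subset of a Hilbert space has a densely defined generator. We prove a counterpart for semigroups that are nonexpansive for a Bregman distance $D_f$, where $f$ is continuously differentiable and totally convex on bounded sets. An averaging algorithm converges strongly to a point, as close as desired to the starting point, whose orbit arcs of duration $h$ have Bregman radius $O(h^2)$. Suppose further that the space is reflexive and that, on bounded sets, $f$ is strongly convex or $\nabla f$ is Lipschitz. Then the orbits of a dense set of points solve a differential equation, in the primal or the dual variable respectively. This equation determines the semigroup, and the common fixed points are the solutions of an associated equilibrium problem. Examples in $\ell_2$ show that these quadratic hypotheses cannot be weakened by any factor tending to zero. We also obtain a dense set of points with Lipschitz orbits for continuous nonexpansive semigroups on Hadamard spaces and on closed convex subsets of uniformly convex Banach spaces.

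## 1. Introduction

Let $X$ be a real Banach space with dual $X^*$, and let $C\subset X$ be nonempty, closed and convex. The Bregman distance of a differentiable convex function $f:X\to\mathbb R$ is
$$D_f(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle .$$
A mapping $S:C\to C$ is *Bregman nonexpansive* if
$$D_f(Sx,Sy)\le D_f(x,y)\qquad(x,y\in C).\tag{1.1}$$
A *semigroup* is a family $\{S_t\}_{t\ge0}$ of self-mappings of $C$ such that $S_0=I$, $S_{t+s}=S_tS_s$, and every orbit $t\mapsto S_tx$ is continuous.

Ghadampour, Soori, Agarwal and O'Regan [9] gave a strongly convergent algorithm for a common solution of an equilibrium problem and the fixed point problem of a Bregman nonexpansive mapping. Their convergence estimates use (1.1) with one of the two points fixed by $S$. Muoi and Wong [12] used barycenters of orbits to find common fixed points of Bregman nonexpansive type actions of semigroups.

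In Hilbert space the full inequality (1.1) has a much stronger consequence. Kōmura [11] proved that every nonexpansive semigroup has a densely defined generator. Together with the work of Crandall and Pazy [8], this identifies such semigroups with maximal monotone operators. In particular, their fixed point problems are equilibrium problems. Baillon [2] extended the theory to uniformly smooth spaces, and Reich [13] to reflexive spaces with a uniformly Gâteaux differentiable norm. Crandall and Liggett [7] showed that differentiability can fail in general Banach spaces.

The classical theory relies on the triangle inequality and on the fact that $x\mapsto\alpha u+(1-\alpha)Sx$ is a contraction. Both fail for $D_f$. For example, if $f(x)=x^4$, the mapping $x\mapsto(1+x)/2$ sends the pair $(\varepsilon,0)$, at distance $\varepsilon^4$, to a pair at distance of order $\varepsilon^2$. We know of no earlier generator theorem under (1.1) for general $f$.

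In this paper we replace the contraction argument by averaging over orbits on an infinite sequence of decreasing time scales.

- Theorem 3.1 produces a dense set of orbits that are Lipschitz in a sense intrinsic to $D_f$.
- Theorem 3.2 derives the generator in reflexive spaces, when $D_f(x,y)$ dominates a multiple of $\|x-y\|^2$ or of $\|\nabla f(x)-\nabla f(y)\|^2$ on bounded sets.
- Theorem 3.3 shows that these quadratic bounds are sharp.

Section 4 gives the equilibrium problem and treats nonexpansive semigroups in Hadamard spaces and uniformly convex spaces. We do not address the converse question of which operators are generators.

## 2. Preliminaries

Our standing assumption on $f$ is the following.

**(F)** The function $f:X\to\mathbb R$ is convex, continuously differentiable and totally convex on bounded sets.

The last property means that $\inf\{D_f(x,y):y\in B,\ \|x-y\|=\varepsilon\}>0$ for every bounded $B$ and every $\varepsilon>0$ (see [6]). The functions of [9, Theorem 3.1] satisfy (F). We use the identities
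$$D_f(x,z)=D_f(x,y)+D_f(y,z)+\langle x-y,\nabla f(y)-\nabla f(z)\rangle,\tag{2.1}$$
$$D_f(x,y)+D_f(y,x)=\langle x-y,\nabla f(x)-\nabla f(y)\rangle .\tag{2.2}$$

If $y'$ lies on the segment $[x,y]$, then (2.1) and the monotonicity of $\nabla f$ give $D_f(x,y')\le D_f(x,y)$. Hence, for every bounded $B$, there is $\delta>0$ such that
$$x\in B,\quad D_f(x,y)<\delta\quad\Longrightarrow\quad\|x-y\|\le1.\tag{2.3}$$

The main construction works on any complete metric space $(C,d)$ with a function $D:C\times C\to[0,\infty)$ satisfying the following conditions.

- **(A1)** $D$ is continuous and $D(x,x)=0$.
- **(A2)** For every bounded $B\subset C$ and $\varepsilon>0$ there is $\delta>0$ such that $y\in B$ and $D(x,y)<\delta$ imply $d(x,y)<\varepsilon$.
- **(A3)** For every continuous curve $\gamma$ on a compact interval, and every probability density $\pi$ on that interval, there is a *barycenter* $z\in C$ such that
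$$\int\pi(t)D(\gamma(t),y)\,dt\ \ge\ \int\pi(t)D(\gamma(t),z)\,dt+D(z,y)\qquad(y\in C).$$

Under (F), these conditions hold for $D=D_f$. Indeed, (A2) follows from total convexity and the convexity of $D_f(\cdot,y)$. Condition (A3) holds with equality for $z=\int\pi(t)\gamma(t)\,dt$, by direct expansion (see [4]).

For the rest of this section, assume (A1)–(A3) and let $\{S_t\}$ be a *$D$-nonexpansive* semigroup, that is, $D(S_tx,S_ty)\le D(x,y)$. By (A1) and (A2), each $S_t$ is continuous. Define the radius of an orbit arc by
$$r(x,h)=\inf_{y\in C}\ \max_{0\le t\le h}D(S_tx,y).$$
We call $x$ *regular* if $r(x,h)=O(h^2)$ as $h\downarrow0$. Since $r(S_tx,h)\le r(x,h)$, the regular points form an invariant set.

Given $m>0$ and an integer $b\ge8$, put $R=bm$. Let $\pi$ be the probability density proportional to $e^{-|t|/m}$ on $[-R,R]$ and zero elsewhere. Then
$$\int t\,\pi(t)\,dt=0,\qquad \int t^2\pi(t)\,dt\le2m^2,\qquad\int_{R-m}^R\pi(t)\,dt\le e^{1-b}.\tag{2.4}$$

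Fix $x\in C$. For $s\ge0$, let $z(s)$ be the barycenter of $t\mapsto S_{s+R+t}x$ with respect to $\pi$, and put
$$\Phi(s,y)=\int\pi(t)D(S_{s+R+t}x,y)\,dt,\qquad J(s)=\Phi(s,z(s)).$$
We call $z$ and $J$ the *mean* and the *variance* associated with $(x,m,b)$. By (A3) and nonexpansiveness,
$$\Phi(s,y)\ge J(s)+D(z(s),y),\qquad\Phi(s+k,S_kz(s))\le J(s)\quad(k\ge0).\tag{2.5}$$
Thus $D(z(s+k),S_kz(s))\le J(s)-J(s+k)$, and $J$ is nonincreasing. This is a form of Zarantonello's inequality [15], which is familiar from the nonlinear ergodic theory begun in [1].

The first lemma shows how a bound against a comparison orbit behaves under averaging.

**Lemma 2.1.** *Let $w\in C$ and $a\ge\rho\ge R$. Suppose that $D(x,S_{a+h}w)\le q(h)$ for $|h|\le\rho$, where $q$ is continuous. Then, for $s\ge0$ and $|h|\le\rho-R$,*
$$J(s)+D(z(s),S_{a+s+R+h}w)\le\int\pi(t)q(h-t)\,dt .$$

*Proof.* For $|t|\le R$ we have
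$$D(S_{s+R+t}x,S_{a+s+R+h}w)\le D(x,S_{a+h-t}w)\le q(h-t).$$
Integrate and use (2.5). ∎

The next lemma turns a variance bound at scale $m$ into a quadratic bound at much smaller scales. The coefficient $\Lambda$ is almost unchanged there, which will allow us to apply the lemma infinitely often.

**Lemma 2.2.** *Put $H=m/b^3$ and $N=16b^6m+2R$. Let $K\subset C$ contain the points $S_tx$ with $t\le N$ and the points $S_kz(s)$ with $s+k\le N-2R$. Suppose that $D\le\Delta$ on $K\times K$, and that*
$$J(0)\le2\Lambda m^2,\qquad 2e^{1-b}\Delta\le\Lambda H^2.$$
*Let $s$ minimize $J(s)-J(s+4m)$ over $\{4mi: i=0,\dots,4b^6-1\}$. Then*
$$D\big(z(s+2m),S_{2m+h}z(s)\big)\le\Lambda\,e^{(|h|+H)/m}\,(|h|+H)^2\qquad(|h|\le m).\tag{2.6}$$

*Proof.* The $4b^6$ differences have sum at most $J(0)$. Therefore
$$J(s)-J(s+4m)\le\frac{J(0)}{4b^6}\le\frac{\Lambda H^2}2.\tag{2.7}$$

Fix $|h|\le m$ and put $y=S_{2m+h}z(s)$ and $\sigma=s+2m+h$. By (2.5), $\Phi(\sigma,y)\le J(s)$.

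Let $\zeta$ be a random variable equal to $-h$ with probability $p=H/(|h|+H)$, and to $H\operatorname{sgn}h$ otherwise. Then
$$\mathbb E\zeta=0,\qquad\mathbb E\zeta^2=|h|H,\qquad|\zeta|\le m,\qquad\sigma+\zeta\in[s,s+4m].$$
By (2.5), (2.7) and the monotonicity of $J$,
$$\mathbb E\,\Phi(\sigma+\zeta,y)\ge J(s)-\tfrac12\Lambda H^2+p\,D(z(s+2m),y).\tag{2.8}$$

For an upper bound, write
$$\mathbb E\,\Phi(\sigma+\zeta,y)=\int\mathbb E\,\pi(t-\zeta)\;D(S_{\sigma+R+t}x,y)\,dt.$$
If $|t|\le R$, then $\pi(t-\zeta)\le\pi(t)e^{\pm\zeta/m}$, where the sign is that of $t$. Taylor's formula gives
$$\mathbb E\,e^{\pm\zeta/m}\le1+\frac{|h|H}{2m^2}\,e^{(|h|+H)/m}.$$
By (2.4), the region $|t|>R$ contributes at most $e^{1-b}\Delta$. Since $J(s)\le2\Lambda m^2$, we obtain
$$\mathbb E\,\Phi(\sigma+\zeta,y)\le J(s)+\Lambda|h|He^{(|h|+H)/m}+\tfrac12\Lambda H^2.$$
Compare this with (2.8) and divide by $p$ to get (2.6). ∎

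**Lemma 2.3** ([10, Appendix]). *A locally Lipschitz curve in a reflexive Banach space is norm differentiable almost everywhere.*

## 3. Main results

Given $T>0$, define for $n\ge0$
$$b_n=2^{n+3},\quad m_{n+1}=\frac{m_n}{b_n^2},\quad R_n=b_nm_n,\quad H_n=\frac{m_n}{b_n^3},\quad N_n=16b_n^6m_n+2R_n .$$
The series $\sum N_n/m_0$ converges to an absolute constant. We choose $m_0$ so that $\sum N_n=T$.

**Theorem 3.1.** *Let $(C,d)$ be complete, let $D$ satisfy (A1)–(A3), and let $\{S_t\}$ be a $D$-nonexpansive semigroup. For $x_0\in C$ and $T>0$, put*
$$\omega=\max_{0\le t\le T}D(x_0,S_tx_0),\qquad K=\{y\in C:D(y,S_Tx_0)\le\omega\},\qquad\Delta=\sup_{K\times K}D .$$
*Assume that $K$ is bounded and $\Delta<\infty$; this holds for all sufficiently small $T$. Generate $\{x_n\}$ by*
$$\begin{cases}
z_n,\ J_n=\text{the mean and the variance associated with }(x_n,m_n,b_n),\\
s_n\in\operatorname{argmin}\{J_n(s)-J_n(s+4m_n):\ s=4m_ni,\ 0\le i<4b_n^6\},\\
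x_{n+1}=z_n(s_n+2m_n).
\end{cases}\tag{3.1}$$
*Then $\{x_n\}$ converges in $(C,d)$ to a point $\hat x\in K$, and*
$$r(\hat x,h)\le c\,\Delta\,\frac{h^2}{T^2}\qquad(0<h\le T/c),\tag{3.2}$$
*where $c$ is an absolute constant. In particular, the regular points are dense in $C$.*

*Proof.* As $T\downarrow0$, we have $\omega\to0$ and $S_Tx_0\to x_0$. By (A2), the sets $K$ shrink to $x_0$, and by (A1), $\Delta$ is eventually finite. Thus density follows from the other assertions.

*Step 1: the construction stays in $K$.* For $0\le t\le T$, let
$$K_t=\{y\in C:D(y,S_\sigma x_0)\le\omega\ \text{ for all }\sigma\in[t,T]\}.$$
These closed sets increase with $t$. Moreover $x_0\in K_0$, $K_T=K$, and $S_sK_t\subset K_{t+s}$ when $t+s\le T$. By (A3), each $K_t$ contains the barycenters of its curves.

Put $t_n=\sum_{i<n}N_i$. If $x_n\in K_{t_n}$, then
$$S_kz_n(s)\in K_{t_n+s+2R_n+k}\qquad(s+k\le N_n-2R_n).\tag{3.3}$$
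By induction $x_n\in K_{t_n}$ for all $n$. Hence $K$ contains the points required by Lemma 2.2 at every stage.

*Step 2: the variances.* Put
$$\Lambda_0=\frac{c_0\Delta}{m_0^2},\qquad \Lambda_{n+1}=e^{5/b_n}\Lambda_n,\qquad c_0=1+\sup_n2e^{1-b_n}\Big(\frac{m_0}{H_n}\Big)^2.$$
The absolute constant $c_0$ is finite because $\log(m_0/H_n)=O(n^2)$. Since $\sum1/b_n=1/4$, we have $\Lambda_0\le\Lambda_n\le4\Lambda_0$. Also $2e^{1-b_n}\Delta\le\Lambda_nH_n^2$.

We claim that $J_n(0)\le2\Lambda_nm_n^2$. For $n=0$ this follows from $J_0(0)\le\Delta$. Assume it for $n$, and put $w_n=z_n(s_n)$. Lemma 2.2 gives
$$D(x_{n+1},S_{2m_n+h}w_n)\le\Lambda_ne^{(|h|+H_n)/m_n}(|h|+H_n)^2\qquad(|h|\le m_n).\tag{3.4}$$
We have $R_{n+1}=2m_n/b_n$ and $H_n=m_{n+1}/b_n$. Apply Lemma 2.1 at stage $n+1$ with $s=h=0$. By (2.4) and Minkowski's inequality,
$$J_{n+1}(0)\le\Lambda_ne^{3/b_n}\big(\sqrt2\,m_{n+1}+H_n\big)^2\le2\Lambda_{n+1}m_{n+1}^2.$$
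This proves the claim, and so (3.4) holds for every $n$.

*Step 3: later stages preserve the estimate.* Fix $n$. By (3.4),
$$D(x_{n+1},S_{2m_n+h}w_n)\le24\Lambda_0(h^2+H_n^2)\qquad(|h|\le m_n).$$
Put $a_{n+1}=2m_n$ and $a_{j+1}=a_j+s_j+2m_j+R_j$ for $j>n$.

Apply Lemma 2.1 successively at the stages $j=n+1,n+2,\dots$ By (2.4), stage $j$ adds at most $2m_j^2$ inside the bracket. It also shortens the range of $|h|$ by $R_j$. Since
$$\sum_{j>n}R_j\le\frac{m_n}2,\qquad H_n^2+2\sum_{j>n}m_j^2\le3m_{n+1}^2,$$
we conclude that
$$D(x_j,S_{a_j+h}w_n)\le24\Lambda_0(h^2+3m_{n+1}^2)\qquad(j>n,\ |h|\le m_n/2).\tag{3.5}$$

*Step 4: convergence.* The numbers $a_j$ increase to a limit $a\le2m_n+\sum_{j>n}N_j$. Put $y_n=S_aw_n$. By (3.3) and the inclusion $S_sK_t\subset K_{t+s}$, we have $y_n\in K$. Taking $h=a-a_j$ in (3.5) gives
$$\limsup_{j\to\infty}D(x_j,y_n)\le72\Lambda_0m_{n+1}^2.$$
The right side tends to zero as $n\to\infty$, and $K$ is bounded. By (A2), $\{x_j\}$ is a Cauchy sequence. Let $\hat x\in K$ be its limit.

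Finally, let $0<h\le m_0/2$ and choose $n$ with $m_{n+1}/2<h\le m_n/2$. For $0\le t\le h$, nonexpansiveness and passage to the limit in (3.5) give
$$D(S_t\hat x,y_n)\le D(\hat x,S_{a-t}w_n)\le24\Lambda_0(t^2+3m_{n+1}^2)\le312\Lambda_0h^2.$$
As $T/m_0$ is an absolute constant, (3.2) follows. ∎

We return to $D=D_f$ and consider two conditions.

- **(B1)** On each bounded subset of $C$, $D_f(x,y)\ge\mu\|x-y\|^2$ for some $\mu>0$.
- **(B2)** On each bounded subset of $C$, $D_f(x,y)\ge\mu\|\nabla f(x)-\nabla f(y)\|^2$ for some $\mu>0$.

Condition (B1) is strong convexity on bounded subsets of $C$. Condition (B2) holds if $\nabla f$ is Lipschitz on bounded subsets of $X$. To see this, let $M$ be its Lipschitz constant on a sufficiently large ball. Then optimize over $\|v\|=\|\nabla f(x)-\nabla f(y)\|/M\le\|x-y\|$ in
$$0\le D_f(x-v,y)\le D_f(x,y)-\langle v,\nabla f(x)-\nabla f(y)\rangle+\tfrac M2\|v\|^2 .$$

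We treat the two conditions together, using the following notation.

| | $Vx$ | $Wx$ | $E(x,y)$ |
|---|---|---|---|
| Case 1 | $x$ | $\nabla f(x)$ | $D_f(x,y)$ |
| Case 2 | $\nabla f(x)$ | $x$ | $D_f(y,x)$ |

In either case the *generator* is
$$Gx=\lim_{h\downarrow0}\frac{VS_hx-Vx}h,$$
defined wherever this norm limit exists. A *strong solution* is a continuous curve $u:[0,\infty)\to C$ such that $Vu$ is locally Lipschitz and
$$u(t)\in\operatorname{dom}G,\qquad\frac d{dt}Vu(t)=Gu(t)\qquad\text{for almost every }t.\tag{3.6}$$

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a reflexive Banach space, let $f$ satisfy (F), and let $\{S_t\}$ be a Bregman nonexpansive semigroup on $C$. Assume (B1) in Case 1, or (B2) in Case 2. Then:*

*(i) The orbit of every regular point is a strong solution of (3.6). In particular, $\operatorname{dom}G$ is dense in $C$.*

*(ii) Every strong solution satisfies $u(t)=S_tu(0)$.*

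*(iii) No other $D_f$-nonexpansive semigroup on $C$ has the generator $G$.*

*Proof.* (i) Let $u(t)=S_tx$, where $r(x,h)<Lh^2$ for small $h$. For each $t$ and each such $h$, there is $y\in C$ with
$$D_f(u(t),y)<Lh^2,\qquad D_f(u(t+h),y)<Lh^2.$$
By (2.3), these points $y$ stay in a bounded set when $t$ is bounded and $h$ is small. Hence (B1) or (B2) gives
$$\|Vu(t+h)-Vu(t)\|\le2h\sqrt{L/\mu}.$$
So $Vu$ is locally Lipschitz. By Lemma 2.3 and the semigroup law, (3.6) holds. Every regular point therefore lies in the closure of $\operatorname{dom}G$, and Theorem 3.1 gives density.

(ii) We adapt Bénilan's uniqueness argument [5]. In both cases, (2.1) and (2.2) give
$$0\le E(x',y)-E(x,y)-\langle Vx'-Vx,Wx-Wy\rangle\le\|Vx'-Vx\|\,\|Wx'-Wx\|.\tag{3.7}$$
For $x\in\operatorname{dom}G$ and $y\in C$, put
$$g(x,y)=\langle Gx,Wx-Wy\rangle.\tag{3.8}$$
By (3.7), $h^{-1}\big(E(S_hx,y)-E(x,y)\big)\to g(x,y)$ as $h\downarrow0$, uniformly for $y$ in compact sets. Likewise, if $u$ is a strong solution, then $t\mapsto E(u(t),y)$ is locally Lipschitz, with derivative $g(u(t),y)$ almost everywhere.

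Let $v(s)=S_su(0)$ and $0\le\alpha<\beta$. For $x\in\operatorname{dom}G$, integrate the inequality $E(S_hx,v(s+h))\le E(x,v(s))$ over $[\alpha,\beta]$, divide by $h$, and let $h\downarrow0$. This yields
$$\int_\alpha^\beta g(x,v(s))\,ds+E(x,v(\beta))-E(x,v(\alpha))\le0.$$
Now take $x=u(t)$ and integrate over $t\in[\alpha,\beta]$. With $\Psi(t,s)=E(u(t),v(s))$, we get
$$\int_\alpha^\beta\big(\Psi(\beta,s)-\Psi(\alpha,s)\big)\,ds+\int_\alpha^\beta\big(\Psi(t,\beta)-\Psi(t,\alpha)\big)\,dt\le0 .$$
For $\beta=\alpha+\varepsilon$, the left side is the derivative in $\alpha$ of $\iint_{[\alpha,\alpha+\varepsilon]^2}\Psi$. This integral is therefore nonincreasing in $\alpha$. Dividing by $\varepsilon^2$ and letting $\varepsilon\downarrow0$ gives $\Psi(t,t)\le\Psi(0,0)=0$. Hence $u=v$.

(iii) Let $\{\tilde S_t\}$ have the same generator. By (i) and (ii), $\tilde S_t=S_t$ on the regular points of $\{\tilde S_t\}$. These points are dense, and both mappings are continuous. ∎

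The next theorem shows that (B1) and (B2) cannot be weakened by any factor tending to zero.

**Theorem 3.3.** *Let $\theta:(0,\infty)\to(0,1]$ be nondecreasing, with $\theta(0+)=0$. In each of Cases 1 and 2, there are a function $f$ on $\ell_2$ satisfying (F), a nonempty closed convex set $C\subset\ell_2$, and a Bregman nonexpansive semigroup on $C$ with the following properties.*

*(i) $D_f(x,y)\ge\theta(\rho)\rho^2$ whenever $\rho=\|Vx-Vy\|>0$.*

*(ii) For every $x\in C$, the curve $t\mapsto VS_tx$ has a right derivative at no more than one time.*

*Moreover, $f$ is strongly coercive, uniformly convex and bounded on bounded sets, and $\nabla f$ is uniformly continuous. There is also an example with these last properties in which (ii) holds for both choices of $V$.*

*Proof.* **Case 1.** Choose $\varepsilon_k\in(0,1]$, $k\ge1$, with $\varepsilon_{k+1}\le\varepsilon_k/2$ and $\theta(16\varepsilon_k)\le16^{-k}$. Put $\nu_k=2^k/\varepsilon_k$. In the real Hilbert space $X=\mathbb R\oplus\ell_2(\mathbb C)$, let
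$$C=\{(s,y_1,y_2,\dots):s\ge0,\ |y_k|\le\varepsilon_k\}.$$
Regard $s$ as coordinate $0$, and let $Q$ multiply coordinate $k$ by $16^{-k}$. Define
$$f(x)=16\big(\langle x,Qx\rangle+\operatorname{dist}(x,C)^2\big).$$

Let $P$ be the metric projection onto $C$. The convex function $\frac12\operatorname{dist}(\cdot,C)^2$ has the $1$-Lipschitz gradient $I-P$. Thus $\nabla f$ is Lipschitz and, with $v=x-x'$,
$$D_f(x,x')\ge16\langle v,Qv\rangle+16\|v-(Px-Px')\|^2.$$
Let $\rho=\|v\|>0$, and let $k\ge0$ be least with $16\varepsilon_{k+1}\le\rho$. Then $\theta(\rho)\le16^{-k}$.

If the coordinates $0,\dots,k$ of $v$ have norm at least $\rho/2$, the first term is at least $\theta(\rho)\rho^2$. Otherwise the remaining coordinates of $v$ have norm at least $\rho/2$, while those of $Px-Px'$ have norm at most $4\varepsilon_{k+1}\le\rho/4$. The second term is then at least $\rho^2$. This proves (i), and with it the uniform convexity and strong coercivity of $f$.

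Define $S_t$ coordinatewise by the equations
$$\dot s=e^{-s},\qquad\dot y_k=e^{-s}\big((i\nu_k-1)y_k+\varepsilon_ke^{i\nu_ks}\big).\tag{3.9}$$
In terms of $w_k=e^{-i\nu_ks}y_k/\varepsilon_k$, the solution is
$$s(t)=\log(e^{s(0)}+t),\qquad 1-w_k(t)=\frac{1-w_k(0)}{1+te^{-s(0)}}.\tag{3.10}$$
So $C$ is invariant. The orbits are continuous because $\sum\varepsilon_k^2<\infty$.

The derivative in $s$ of the right side of the equation for $y_k$ is $e^{-s}(i\nu_k-1)(\varepsilon_ke^{i\nu_ks}-y_k)$. On $C$ it has modulus at most $3\cdot2^ke^{-s}$. Consider any finite initial set of coordinates, with the inner product $\langle\cdot,Q\cdot\rangle$. The quadratic form of the Jacobian of (3.9), at a vector $(\sigma,v_1,v_2,\dots)$, is at most
$$e^{-s}\Big(-\sigma^2+\sum_k16^{-k}\big(3\cdot2^k|\sigma||v_k|-|v_k|^2\big)\Big)\le e^{-s}\sigma^2\Big(-1+\frac94\sum_{k\ge1}4^{-k}\Big)\le0.$$
Since $C$ is convex, each of these finite systems is nonexpansive for that inner product. On $C$ we have $D_f(x,x')=16\langle x-x',Q(x-x')\rangle$, so $S_t$ is Bregman nonexpansive.

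Suppose that an orbit has a right derivative in $X$ at time $t$. Then the numbers $|\dot y_k(t)|$ are bounded in $k$. Since
$$|\dot y_k(t)|\ge e^{-s(t)}\big(2^k|w_k(t)|-\varepsilon_k\big),$$
it follows that $w_k(t)\to0$. By (3.10), $w_k(0)\to-te^{-s(0)}$. This can hold for at most one $t$, which proves (ii).

**Case 2.** Take the conjugate $f^*$ of the function above, the closed convex set $\nabla f(C)=32QC$, and the semigroup $\nabla f\circ S_t\circ\nabla f^*$. Properties (i) and (ii) follow from
$$\nabla f^*=(\nabla f)^{-1},\qquad D_{f^*}(\nabla f(x),\nabla f(x'))=D_f(x',x).$$
The function $f^*$ is strongly convex because $\nabla f$ is Lipschitz. It is bounded on bounded sets because $f$ is strongly coercive. Its gradient is uniformly continuous because $\|\nabla f(x)-\nabla f(x')\|\ge2\theta(\rho)\rho$ for $\rho=\|x-x'\|$.

For the last assertion, take the product of the two examples and the sum of their functions. ∎

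## 4. Applications and examples

The generator turns the fixed point problem into an equilibrium problem of the form used in [9], with the first variable restricted to $\operatorname{dom}G$.

**Theorem 4.1.** *Under the assumptions of Theorem 3.2, let $g$ be the bifunction (3.8). A point $p\in C$ is a common fixed point of $\{S_t\}$ if and only if*
$$g(x,p)\le0\qquad\text{for all }x\in\operatorname{dom}G .$$

*Proof.* If $p$ is fixed, then $E(S_tx,p)$ is nonincreasing in $t$, and $g(x,p)$ is its right derivative at $0$.

Conversely, suppose that the inequality holds. Integrating along the orbit of a regular point $x$ gives $E(S_tx,p)\le E(x,p)$. Let $x\to p$ through regular points. Then $E(S_tp,p)=0$, so $S_tp=p$. ∎

**Example 4.2.** Let $X$ be $L^p$ or the Schatten class of order $p$, where $1<p<\infty$, and let $f=\frac12\|\cdot\|^2$. By [3], $f$ is strongly convex for $p\le2$, and $\nabla f$ is Lipschitz for $p\ge2$. Condition (F) holds because $X$ is uniformly convex and uniformly smooth. So Theorems 3.2 and 4.1 apply on every closed convex subset of $X$, in Case 1 for $p\le2$ and in Case 2 for $p\ge2$.

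**Example 4.3.** The semigroups covered by Theorem 3.2 need not be nonexpansive in norm. Let $X=L^4(\mathbb R)$, $f(u)=\int u^4$ and $C=\{u:0\le u\le1\}$, so that (F) and (B2) hold. Solve
$$u_t+u_\xi=\tfrac23u^2-u$$
along characteristics. For two solutions $x,y\in[0,1]$ of the scalar equation $\dot x=\frac23x^2-x$,
$$\frac d{dt}\big(x^4-y^4-4y^3(x-y)\big)=\tfrac43(x-y)^2\big(6y^3-(3-2x)(x^2+2xy+3y^2)\big).$$
This is nonpositive, because $x^2+2xy+3y^2\ge y^3(x^2+2x+3)$ and $(3-2x)(x^2+2x+3)\ge6$. Hence the semigroup is Bregman nonexpansive. It is not nonexpansive in norm, since $\frac23x^2-x$ is increasing on $(\frac34,1]$.

Theorem 3.1 also applies without any linear structure.

**Theorem 4.4.** *For every nonexpansive semigroup on a complete CAT(0) space, the points with Lipschitz orbits are dense.*

*Proof.* Take $D=d^2$. Conditions (A1) and (A2) are clear, and (A3) is Sturm's variance inequality [14, Proposition 4.4]. Since $d(S_tx,S_{t+h}x)\le2\sqrt{r(x,h)}$, regular points have Lipschitz orbits. Apply Theorem 3.1. ∎

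We close with a comparison. The restriction on the modulus in Theorem 3.3 is specific to Bregman distances: for the norm, any modulus of convexity suffices. The results of [2, 13] assume smoothness, and we have not seen the following statement without it. Its proof combines a resolvent estimate in the manner of [7] with restarts on decreasing scales.

**Theorem 4.5.** *Let $\{S_t\}$ be a norm nonexpansive semigroup on a closed convex subset $C$ of a uniformly convex Banach space. Then the points with Lipschitz orbits are dense in $C$. Consequently $\lim_{h\downarrow0}(S_hx-x)/h$ exists for a dense set of $x$.*

*Proof.* Write $\omega_x(t)=\|x-S_tx\|$ and $\bar\omega_x(t)=\max_{[0,t]}\omega_x$. We claim that for $x\in C$ and $\lambda,\sigma,\eta>0$ there is $y\in C$ with
$$\|y-x\|\le\Big(2+\frac\lambda\sigma\Big)\bar\omega_x(\sigma)+\eta,\qquad\omega_y(t)\le\frac{\|y-x\|}\lambda\,t+\eta\quad(t\ge0).\tag{4.1}$$

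For $0<\tau<\sigma$, let $M=\tau^{-1}\int_0^\tau S_s\,ds$. By the contraction principle, there is $y\in C$ with $(\tau+2\lambda)y=\tau x+2\lambda My$. Put $\rho=\|y-x\|$ and $a(t)=\|y-S_tx\|$. For $t\ge\tau$,
$$a(t)\le\omega_x(t)+\frac{2\lambda}{\tau^2}\int_0^\tau\big(a(t-s)-a(t)\big)\,ds .$$
The oscillation of $a$ on $[0,\sigma]$ is at most $\bar\omega_x(\sigma)$. Integration over $[\tau,\sigma]$ therefore gives
$$\rho\le\Big(2+\frac\lambda{\sigma-\tau}\Big)\bar\omega_x(\sigma).$$
For small $\tau$, this is the first inequality of (4.1).

Next, choose a unit functional $\phi$ with $\phi(y-x)=\rho$, and put $e=\bar\omega_x(\tau)$. For $s\le\tau$ we have $\|S_sy-x\|\le\rho+e$. The mean of $\phi(S_sy-x)$ over $[0,\tau]$ is at least $\rho$. By Markov's inequality, $\phi(S_sy-x)\ge\rho-3e$ on a set $I\subset[0,\tau]$ of measure at least $3\tau/4$.

As $\tau\downarrow0$, $\rho$ stays bounded and $e\to0$. Uniform convexity thus gives $\sup_I\omega_y\to0$. For each $t\le\tau/3$ there is $s$ with $s,s+t\in I$, and $\omega_y(t)\le\omega_y(s+t)+\omega_y(s)$. Since $\omega_y$ is subadditive,
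$$\bar\omega_y(\tau)\le6\sup_I\omega_y\le\eta\quad\text{for small }\tau.$$

For $t\ge\tau$, the equality $\|y-My\|=\tau\rho/(2\lambda)$ gives
$$\omega_y(t)\le\frac{\tau\rho}{2\lambda}+\frac1\tau\int_0^\tau\omega_y(t-s)\,ds.$$
So the continuous function $\omega_y(t)-t\rho/\lambda$ is at most its own mean over $[t-\tau,t]$. Its first maximizer on any interval $[0,t]$ must therefore lie in $[0,\tau]$. This proves (4.1).

Now fix $x\in C$, $\sigma>0$ and $\lambda_0\in(0,1]$, and put $\lambda_k=2^{-k}\lambda_0$. Apply (4.1) with $\lambda=\sigma$ and $\eta=\lambda_0^3$. We obtain $x_0$ with
$$\|x_0-x\|\le3\bar\omega_x(\sigma)+\lambda_0^3,\qquad\omega_{x_0}(t)\le L_0t+\lambda_0^3,$$
where $L_0=1+(3\bar\omega_x(\sigma)+1)/\sigma$.

Given $x_k$ with $\omega_{x_k}(t)\le L_kt+\lambda_k^3$, apply (4.1) to $x_k$ with $(\lambda_k,\lambda_k^2,\lambda_{k+1}^3)$ in place of $(\lambda,\sigma,\eta)$. With $L_{k+1}=(1+6\lambda_k)L_k$, this gives $x_{k+1}$ such that
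$$\|x_{k+1}-x_k\|\le\lambda_kL_{k+1},\qquad\omega_{x_{k+1}}(t)\le L_{k+1}t+\lambda_{k+1}^3.$$
Since $L_k\le e^{12}L_0$, the sequence converges to a point $z$ with $\omega_z(t)\le e^{12}L_0t$. The orbit of $z$ is Lipschitz, and
$$\|z-x\|\le3\bar\omega_x(\sigma)+\lambda_0^3+2e^{12}L_0\lambda_0 .$$
Choosing first $\sigma$ and then $\lambda_0$ small proves density. The last assertion follows from Lemma 2.3. ∎

## References

[1] J.-B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, *C. R. Acad. Sci. Paris Sér. A-B* 280 (1975), A1511–A1514.

[2] J.-B. Baillon, Générateurs et semi-groupes dans les espaces de Banach uniformément lisses, *J. Funct. Anal.* 29 (1978), 199–213.

[3] K. Ball, E. A. Carlen and E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.* 115 (1994), 463–482.

[4] A. Banerjee, S. Merugu, I. S. Dhillon and J. Ghosh, Clustering with Bregman divergences, *J. Mach. Learn. Res.* 6 (2005), 1705–1749.

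[5] Ph. Bénilan, *Équations d'évolution dans un espace de Banach quelconque et applications*, Thèse, Orsay, 1972.

[6] D. Butnariu and A. N. Iusem, *Totally Convex Functions for Fixed Points Computation and Infinite Dimensional Optimization*, Kluwer, Dordrecht, 2000.

[7] M. G. Crandall and T. M. Liggett, Generation of semi-groups of nonlinear transformations on general Banach spaces, *Amer. J. Math.* 93 (1971), 265–298.

[8] M. G. Crandall and A. Pazy, Semi-groups of nonlinear contractions and dissipative sets, *J. Funct. Anal.* 3 (1969), 376–418.

[9] M. Ghadampour, E. Soori, R. P. Agarwal and D. O'Regan, A strong convergence theorem for solving an equilibrium problem and a fixed point problem using the Bregman distance, arXiv:2109.04245 (2021).

[10] Y. Kōmura, Nonlinear semi-groups in Hilbert space, *J. Math. Soc. Japan* 19 (1967), 493–507.

[11] Y. Kōmura, Differentiability of nonlinear semigroups, *J. Math. Soc. Japan* 21 (1969), 375–402.

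[12] B. N. Muoi and N.-C. Wong, Bregman nonexpansive type actions of semitopological semigroups, arXiv:2007.12017 (2020).

[13] S. Reich, A nonlinear Hille–Yosida theorem in Banach spaces, *J. Math. Anal. Appl.* 84 (1981), 1–5.

[14] K.-T. Sturm, Probability measures on metric spaces of nonpositive curvature, *Contemp. Math.* 338 (2003), 357–390.

[15] E. H. Zarantonello, Projections on convex sets in Hilbert space and spectral theory, in *Contributions to Nonlinear Functional Analysis*, Academic Press, New York, 1971, 237–424.
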